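# The Price of Not Knowing the Gradient Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch SGD keeps the convergence guarantee of serial SGD, up to a factor $1+\delta$, when its batch-size is at most $1+\delta B_{\mathcal S}(w)$, where $B_{\mathcal S}$ is the bound given by gradient diversity. This bound depends on the full gradient, which the algorithm does not know. We ask how large the batches can be if the algorithm decides when to close them from the gradients it receives. For rules that see only the current batch, the best achievable expected size is $B_{\mathcal S}^{\,1-\alpha+o(1)}$, where $\alpha\in(0,1)$ is determined by a zero of a confluent hypergeometric function. For $\delta=1$, the worst case is about $B_{\mathcal S}^{0.60}$. Carrying one number from each batch to the next removes this polynomial loss. We give such a rule whose guarantee holds on every gradient sequence. Under a fourth-moment condition, its number of rounds matches the count prescribed by gradient diversity, with an asymptotically optimal leading constant and a necessary additive logarithm.

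## 1 Introduction

In distributed mini-batch SGD, workers evaluate gradients at a common model until the master updates that model and broadcasts it. Longer batches mean fewer broadcasts, but they can slow convergence. Yin et al. [1] identified the quantity that governs this trade-off. For an empirical risk $F=\frac1n\sum_i f_i$, it is

$$B_{\mathcal S}(w)=\frac{\frac1n\sum_i\|\nabla f_i(w)\|^2}{\|\nabla F(w)\|^2},$$

which is $n$ times the *gradient diversity*. A batch of size $1+\delta B_{\mathcal S}(w)$ inflates the noise term in the analysis of serial SGD by exactly $1+\delta$.

Computing $B_{\mathcal S}(w)$ takes a pass over the data, and its value changes with every update. Estimating it is also delicate, since the mean gradient only begins to stand out from the noise after about $B_{\mathcal S}(w)$ samples. By then the batch should already be closing. This leads to our question: *can mini-batch SGD use batches as large as its gradient diversity allows, without being told the diversity?*

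The question has a clean formulation because the update in [1] sums the gradients instead of averaging them. By Wald's identity, the expected update then points along the true gradient even if the batch is closed at a stopping time.

**Our Contributions:** We first study *memoryless* rules, which see only the current batch. Every such rule that preserves the one-step inequality of [1] falls short of $B_{\mathcal S}$ by a polynomial factor. We find the exact exponent, as a function of $\delta$ and the effective rank of the gradients. It is attained by a natural test, which closes the batch when the batch's own gradient diversity drops below a threshold.

We then give a rule that saves the unused part of its noise allowance and stakes a fixed fraction of these savings on each batch. It retains the convex and smooth nonconvex rates of [1] with no assumption on $B_{\mathcal S}$. When diversity is large, it processes $T$ gradients in essentially $\sum_{t\le T}1/(\delta B_{\mathcal S}(w_t))+O(\log T)$ rounds, and neither term can be improved. On some linear problems it needs $O(\log T)$ rounds, while every memoryless rule with the same guarantee needs $T^{\alpha-o(1)}$.

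## 2 Related work

**Adaptive batch-sizes.** The norm test of Byrd et al. [2] and its successors [3, 4] choose batches of order $B_{\mathcal S}$. Their convergence analyses assume a condition on the exact gradient and variance, while their implementations substitute sample estimates. Estimates of similar ratios are used in [5, 6], and Stich et al. [7] study related critical batch-sizes.

The closest algorithm to ours is Levy's LazySGD [8], which samples until the mean gradient is significant according to a concentration bound. It assumes a known bound on the gradients and loses a logarithmic factor in the convergence rate. Our rule with memory needs no such bound and loses no such factor. Data-dependent synchronization also appears in distributed online learning [9], and Aolaritei et al. [10] use confidence sequences to decide when to end an entire run. We know of no earlier lower bound for rules that close a batch.

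**Sequential analysis.** Farrell [11] showed that determining the sign of a small unknown mean costs an extra iterated logarithm in samples. We do not allow that extra cost, and ask how much batch-size must be given up.

The special function in our exponent is classical. Its zeros govern the exit of a driftless process from a square-root boundary [12, 13] and give Davis's sharp moment inequalities for Brownian motion [14]. Our attainability proof adapts the martingale used in that literature. The new part is the converse, which covers all stopping rules subject to a constraint under every drift. Its proof uses mixtures of likelihood ratios, a method of Robbins and Siegmund [15]. Staking a fixed fraction of one's savings and tracking their logarithm is Kelly's idea [16].

## 3 Problem Setup

Fix the current model $w$ in a closed convex set $\mathcal W$. The master receives independent gradients $g_1,g_2,\dots$, each uniform on $\nabla f_1(w),\dots,\nabla f_n(w)$. Write

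$$\mu=\nabla F(w),\quad M^2(w)=\mathbb E\|g_1\|^2,\quad G_t=\sum_{i\le t}g_i,\quad V_t=\sum_{i\le t}\|g_i\|^2 .$$

We abbreviate $B=B_{\mathcal S}(w)=M^2(w)/\|\mu\|^2\in[1,\infty]$. At a possibly randomized stopping time $N\ge1$, the master broadcasts $w^+=\Pi_{\mathcal W}(w-\gamma G_N)$. This is one *round*. If $\mathbb EN<\infty$, Wald's identities give

$$\mathbb EG_N=\mu\,\mathbb EN,\qquad \mathbb EV_N=M^2(w)\,\mathbb EN,\qquad \mathbb E\|G_N-N\mu\|^2\le M^2(w)\,\mathbb EN. \tag{1}$$

For a minimizer $w^*$, it follows that

$$\mathbb E\|w^+-w^*\|^2\le\|w-w^*\|^2-2\gamma\,\mathbb EN\,\langle\mu,w-w^*\rangle+\gamma^2\,\mathbb E\|G_N\|^2,$$

with equality when there is no projection. In that case, Lemma 1 of [1] holds with batch-size $\mathbb EN$ exactly when

$$\mathbb E\|G_N\|^2\le(1+\delta)M^2(w)\,\mathbb EN. \tag{2}$$

For deterministic $N$, condition (2) reads $N\le1+\delta B$. Throughout, $\delta>0$ is fixed.

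**Definition 1 (safe memoryless rule).** A *memoryless rule* is one stopping time for the sequence $g_1,g_2,\dots$, applied afresh in every round. It is *$\delta$-safe* on a class of gradient distributions if $\mathbb EN<\infty$ and (2) holds for every member with $\mu\ne0$.

**Definition 2 (gradient classes).** For $\kappa\ge1$ and an integer $r\ge1$, the class $\mathcal C(\kappa,r)$ contains the gradient distributions, with any $n$ and any dimension, for which $M^2(w)>0$ and

$$\mathbb E\|g\|^4\le\kappa M^4(w),\qquad \mathbb E\,gg^{\mathsf T}\preceq \frac{M^2(w)}{r}I .$$

The second condition says that the effective rank is at least $r$. It is vacuous for $r=1$.

## 4 Memoryless Rules

### 4.1 The Exponent

Let $(z)_j=z(z+1)\cdots(z+j-1)$, and define

$$\phi_a(x)={}_1F_1\!\left(-a;\frac r2;\frac{rx}2\right)=\sum_{j\ge0}\frac{(-a)_j}{(r/2)_j\,j!}\left(\frac{rx}{2}\right)^j .$$

**Definition 3.** The exponent $\alpha=\alpha_r(\delta)$ is the unique $a\in(0,1)$ with $\phi_a(1+\delta)=0$.

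Appendix A proves existence and uniqueness. Summing the series gives these rounded values of $1-\alpha$.

| | $\delta=0.1$ | $\delta=1$ |
|---|---|---|
| $r=1$ | 0.11 | 0.60 |
| $r=10$ | 0.20 | 0.90 |

**Theorem 1 (informal).** The largest expected batch-size that a $\delta$-safe memoryless rule can guarantee on $\mathcal C(\kappa,r)$ is $B^{1-\alpha_r(\delta)+o(1)}$ as $B\to\infty$.

### 4.2 Matching Bounds

The hard instances are simple. A *coordinate distribution* picks $i$ uniformly from $\{1,\dots,r\}$ and returns $\pm e_i$. Both signs have positive rational probabilities, which may depend on $i$. These distributions lie in $\mathcal C(1,r)\subseteq\mathcal C(\kappa,r)$, and their values of $B$ are dense in $(r,\infty)$.

**Theorem 2 (limit for all memoryless rules).** For every $a\in(0,\alpha)$ there is $C=C(a,\delta,r)$ such that any rule that is $\delta$-safe on the coordinate distributions satisfies

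$$\mathbb EN\le C B^{1-a}$$

on every coordinate distribution with $B<\infty$.

The rule may therefore know the support and the second moment of the gradients. Not knowing the mean already causes the loss.

For the matching rule, note that $V_t/\|G_t\|^2$ is the gradient diversity of the open batch. The *threshold rule* with parameters $(b,t_0,q)$ takes $N=1$ with probability $1-q$. Otherwise it stops at

$$N'=\min\{t\ge t_0:\ \|G_t\|^2>bV_t\}.$$

**Theorem 3 (the threshold rule attains the exponent).** For every $a\in(\alpha,1)$ there are $b,t_0,q$ and $c>0$, depending only on $a,\delta,\kappa,r$, such that the threshold rule is $\delta$-safe on $\mathcal C(\kappa,r)$ and

$$\mathbb EN\ge cB^{1-a}$$

on every member of this class with $B<\infty$.

Both theorems are proved in Appendix B.

## 5 One Number of Memory

### 5.1 The Reserve Rule

The *reserve rule* has parameters $A\ge1$ and $p>0$, and maintains a number $R$ that starts at $R_0>0$. Each round consists of three steps.

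1. Set $h=pR$.
2. Close the batch at the first $N$ for which $V_N>h$ or $\|G_N\|^2>Ah$.
3. Update the model, and replace $R$ by $R+(1+\delta)V_N-\|G_N\|^2$.

The first test in step 2 sets the usual length of a batch. The second protects against a sudden drop in diversity.

We now index gradients over the whole run. Let $w_t$ be the model at which the $t$-th gradient $g_t$ is evaluated. The run ends after $T$ gradients, cutting the last batch short if necessary. Let $K$ be the number of rounds and $G^{(1)},\dots,G^{(K)}$ the batch sums.

**Theorem 4 (guarantee on every sequence).** If $pA(1+2/\delta)\le\frac12$, then for every $T$ and every sequence of gradients,

$$\sum_{k=1}^K\|G^{(k)}\|^2\le(1+\delta)\sum_{t=1}^T\|g_t\|^2+R_0. \tag{3}$$

**Theorem 5 (number of rounds).** For all $\delta,\xi>0$ and $\kappa\ge1$, there are parameters $A,p$ as in Theorem 4 and a constant $C$ with the following property. Suppose that at every reachable $w$, the gradient distribution lies in $\mathcal C(\kappa,1)$ and $M^2(w)\le M^2$. Then

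$$\mathbb EK\le\mathbb E\sum_{t=1}^T\left(\frac{1+\xi}{\delta B_{\mathcal S}(w_t)}+\frac{C}{B_{\mathcal S}(w_t)^2}\right)+C\log\left(2+\frac{M^2T}{R_0}\right).$$

The proofs are in Appendix C. We have not optimized $C$.

**Remark.** Batches of size $\delta B_{\mathcal S}$ cost $1/(\delta B_{\mathcal S})$ rounds per gradient. Theorem 5 matches this count along the algorithm's own trajectory, however abruptly $B_{\mathcal S}$ changes between rounds.

Some tail condition is needed. If $n-2$ gradients equal $1$ and the other two equal $\pm n$, then $B\approx2n$. Yet a run with $T\ll n$ typically sees only ones, and then (3) forces $\Omega(T)$ rounds.

### 5.2 Convergence Rates

**Corollary 1.** Run the reserve rule with $A,p$ as in Theorem 4 and $R_0=M^2$, where $M^2(w)\le M^2$ at all reachable points. Let $D_0=\|w_1-w^*\|^2$, $F^*=F(w^*)$ and $\epsilon'=(1+\frac\delta2+\frac1{2T})\epsilon$.

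(a) If $F$ is convex, $\gamma=\epsilon/M^2$ and $T\ge M^2D_0/\epsilon^2$, then $\frac1T\sum_t\mathbb E[F(w_t)-F^*]\le\epsilon'$.

(b) If $F$ is $\beta$-smooth, $\mathcal W=\mathbb R^d$, $\gamma=\epsilon/(\beta M^2)$ and $T\ge2\beta M^2(F(w_1)-F^*)/\epsilon^2$, then $\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\epsilon'$.

These are the step-sizes and gradient counts of [1], with the hypothesis on $B_{\mathcal S}$ removed.

The corollary also yields round bounds that do not refer to the trajectory. In case (a), suppose that Theorem 5 applies, $M^2(w)=\Theta(M^2)$, $\mathcal W=\mathbb R^d$, and $F$ happens to be $\beta$-smooth. Since $\|\nabla F\|^2\le2\beta(F-F^*)$, taking $T=\Theta(M^2D_0/\epsilon^2)$ gives

$$\mathbb EK=O(\beta D_0/\epsilon+\log(2+T)).$$

The first term is the iteration bound of full gradient descent, although the algorithm never uses $\beta$.

### 5.3 Worst-case Optimality

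For linear losses, the gradient distribution does not depend on $w$. Different rules can then be compared directly.

**Theorem 6 (both terms are necessary).** Consider any rule, with any amount of memory, that satisfies (3) for all $T$ and all sequences.

(a) For each $B_*>1$ there are linear problems in $\mathcal C(1,1)$ on which $B\to B_*$ and $K\ge(1-o(1))\,T/(1+\delta B)$ as $n,T\to\infty$.

(b) There is a linear problem in $\mathcal C(1,1)$ with $B=\infty$ on which $\mathbb EK=\Omega(\log T)$.

Guarantee (3) is summed over rounds, whereas (2) concerns a single round. This relaxation does not help a memoryless rule.

**Corollary 2 (memory is necessary).** Suppose a memoryless rule satisfies (3) in expectation, for all $T$, on all linear problems with coordinate distributions. Then for every $a\in(0,\alpha)$, it needs $\mathbb EK=\Omega(T/B^{1-a})$ rounds on these problems. When $B=\Theta(T)$ this is $\Omega(T^a)$, while the reserve rule needs $O(\log T)$.

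Appendix D proves Theorem 6 and both corollaries.

## 6 Conclusion and Open Problems

The batch-size allowed by gradient diversity cannot be reached safely by inspecting one batch at a time, and the shortfall is a power that we have determined exactly. It can be reached once batches share a noise allowance.

Our convergence results concern averages over the run, so last-iterate bounds for strongly convex and Polyak–Łojasiewicz functions remain open. So does generalization: with data-dependent batch boundaries, two runs on neighboring samples need not synchronize at the same times, and the stability argument of [1] no longer applies.

## References

[1] D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran, P. Bartlett. Gradient diversity: a key ingredient for scalable distributed learning. arXiv:1706.05699, 2017.

[2] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

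[3] S. De, A. Yadav, D. Jacobs, T. Goldstein. Automated inference with adaptive batches. *AISTATS*, 2017.

[4] R. Bollapragada, R. Byrd, J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.*, 2018.

[5] S. McCandlish, J. Kaplan, D. Amodei, et al. An empirical model of large-batch training. Preprint, 2018.

[6] Y. Chen, Y. Wang, H. Sundaram. DiveBatch: accelerating model training through gradient-diversity aware batch size adaptation. Preprint, 2025.

[7] S. Stich, A. Mohtashami, M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. arXiv:2103.02351, 2021.

[8] K. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NeurIPS*, 2017.

[9] M. Kamp, M. Boley, D. Keren, A. Schuster, I. Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. *ECML PKDD*, 2014.

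[10] L. Aolaritei, L. Lévy, F. Bach, M. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.

[11] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.

[12] L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.

[13] L. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.*, 1967.

[14] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.

[15] H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.

[16] J. Kelly. A new interpretation of information rate. *Bell Syst. Tech. J.*, 1956.

[17] G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.

# Appendix

When analyzing a single round, we rescale so that $M^2(w)=1$ and $\|\mu\|^2=1/B$. Besides (1), we use that $\mathbb E\|g_N\|^4\le\mathbb E\sum_{t\le N}\|g_t\|^4\le\kappa\,\mathbb EN$ on $\mathcal C(\kappa,r)$.

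## A Properties of the Exponent

Let $a\in(0,1)$. Every nonconstant coefficient of $\phi_a$ is negative. Thus $\phi_a$ is strictly decreasing and concave on $[0,\infty)$, with a unique positive zero $x_a$. Kummer's equation reads

$$\tfrac{2x}{r}\phi_a''+(1-x)\phi_a'+a\phi_a=0. \tag{4}$$

For $\omega$ uniform on the unit sphere of $\mathbb R^r$, define

$$H(z)=\mathbb E e^{z\omega_1}=\sum_{j\ge0}\frac{(z^2/4)^j}{(r/2)_j\,j!},\qquad k_x(u)=1-H(u\sqrt{rx})\,e^{-u^2/2}.$$

**Lemma 1.** The zero $x_a$ exceeds $1$ and is strictly decreasing in $a$. Moreover,

$$\int_\varepsilon^\infty k_{x_a}(u)\,u^{-1-2a}\,du\ge0\qquad\text{for all }\varepsilon>0. \tag{5}$$

*Proof.* For $j\ge1$ we have $\int_0^\infty u^{2j-1-2a}e^{-u^2/2}du=2^{j-a-1}\Gamma(j-a)$. Also, $\int_0^\infty(1-e^{-u^2/2})u^{-1-2a}du=-2^{-a-1}\Gamma(-a)$. Integrating term by term gives

$$\int_0^\infty k_x(u)\,u^{-1-2a}\,du=2^{-a-1}|\Gamma(-a)|\,\phi_a(x). \tag{6}$$

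The product formula for Bessel functions states that $H(z)=\prod_i(1+z^2/z_i^2)$, where the $z_i$ are the positive zeros of $J_{r/2-1}$. Hence $z^{-2}\log H(z)$ decreases strictly from $1/(2r)$ to $0$.

For $x\le1$, this makes $k_x$ positive on $(0,\infty)$, so $x_a>1$. For $x>1$, it makes $k_x$ negative on an interval $(0,u_*)$ and positive afterwards. At $x=x_a$ the full integral (6) vanishes, and (5) follows.

Finally, let $a'>a$. Multiplying that integrand by $(u_*/u)^{2(a'-a)}$ enlarges its negative part and shrinks its positive part. So $\phi_{a'}(x_a)<0$, which means $x_{a'}<x_a$. ∎

Since $\phi_0(1+\delta)=1$ and $\phi_1(1+\delta)=-\delta$, the exponent $\alpha$ exists by continuity. It is unique by Lemma 1, and $x_a>1+\delta$ exactly when $a<\alpha$.

## B Memoryless Rules

### B.1 Proof of Theorem 2

For $\theta\in\mathbb R^r$, let $P_\theta(g=\pm e_i)=e^{\pm\theta_i}/(2r\cosh\theta_i)$. The coordinate distributions are those with all $\tanh\theta_i$ rational. Write $\rho=\|\theta\|$ and $m(\theta)=\mathbb E_\theta N$. We have $B=r^2/\sum_i\tanh^2\theta_i$, so

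$$r^2/\rho^2\le B\le4r^2/\rho^2\qquad(0<\rho\le1).$$

Safety and (1) imply

$$\mathbb EN\le(1+\delta)B,\qquad \mathbb EN^2\le2B\left(\mathbb E\|G_N\|^2+\mathbb E\|G_N-N\mu\|^2\right)\le2(2+\delta)B\,\mathbb EN. \tag{7}$$

Safety extends to every $\theta\ne0$. Indeed, approximate $P_\theta$ by coordinate distributions. The probability of each finite outcome converges, and (7) bounds $P(N>t)$ uniformly by $O(t^{-2})$. Thus $\mathbb EN$ converges, and Fatou's lemma gives (2) in the limit.

**Step 1: a bound on average over $\theta$.** Put $x=x_a>1+\delta$. For any $s\in\mathbb R^r$,

$$\mathbb E_\omega\exp\left(\rho\langle\omega,s\rangle-\frac{\rho^2\|s\|^2}{2rx}\right)=1-k_x\!\left(\frac{\rho\|s\|}{\sqrt{rx}}\right).$$

By (5) and a change of variable, for all $s$ and all $\varepsilon>0$,

$$\int_\varepsilon^\infty\mathbb E_\omega\exp\left(\rho\langle\omega,s\rangle-\frac{\rho^2\|s\|^2}{2rx}\right)\frac{d\rho}{\rho^{1+2a}}\le\int_\varepsilon^\infty\frac{d\rho}{\rho^{1+2a}}. \tag{8}$$

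Let $N_i$ count the gradients in the batch equal to $\pm e_i$, and set $\Lambda_\theta=\sum_iN_i\log\cosh\theta_i$. On $\{N<\infty\}$, the likelihood ratio of $P_\theta$ to $P_0$ is $e^{\langle\theta,G_N\rangle-\Lambda_\theta}$. Wald's identity gives $\mathbb E_\theta N_i=m(\theta)/r$. Using $e^z\ge1+z$, then $\log\cosh t\ge t^2/2-t^4/12$ and safety, we obtain

$$
\begin{aligned}
\mathbb E_0\left[\exp\left(\langle\theta,G_N\rangle-\frac{\rho^2\|G_N\|^2}{2rx}\right);\,N<\infty\right]
&=\mathbb E_\theta\exp\left(\Lambda_\theta-\frac{\rho^2\|G_N\|^2}{2rx}\right)\\
&\ge1+\frac{\rho^2}{2r}\left(1-\frac{\rho^2}6-\frac{1+\delta}x\right)m(\theta).
\end{aligned}
$$

Since $x>1+\delta$, there are $c>0$ and $\rho_0\in(0,1]$ such that the last expression is at least $1+c\rho^2m(\theta)$ for $\rho\le\rho_0$.

Substitute $s=G_N$ in (8) and take the $P_0$-expectation over $\{N<\infty\}$. Discard the range $\rho>\rho_0$ on the left, cancel $\int_\varepsilon^{\rho_0}\rho^{-1-2a}d\rho$ from both sides, and let $\varepsilon\to0$. This yields

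$$\int_0^{\rho_0}\mathbb E_\omega[m(\rho\omega)]\,\rho^{1-2a}\,d\rho\le\frac{\rho_0^{-2a}}{2ac},\qquad\text{so}\qquad\int_{\|\theta\|\le\rho_0}m(\theta)\,\|\theta\|^{2-2a-r}\,d\theta\le C. \tag{9}$$

**Step 2: a bound for each $\theta$.** Let $0<\rho\le2\rho_0/3$ and $\|\eta\|\le\rho/2$. Change measure to $P_\theta$ and apply the arithmetic–geometric mean inequality to the two likelihood ratios. Since $(\log\cosh)''\le1$,

$$\frac{m(\theta+\eta)+m(\theta-\eta)}2\ge\mathbb E_\theta\left[Ne^{\Lambda_\theta-(\Lambda_{\theta+\eta}+\Lambda_{\theta-\eta})/2}\right]\ge\mathbb E_\theta\left[Ne^{-N\rho^2/8}\right].$$

Apply Jensen's inequality under the measure with density $N/m(\theta)$, and then (7). The right side is at least

$$m(\theta)\exp\left(-\frac{\rho^2\,\mathbb E_\theta N^2}{8m(\theta)}\right)\ge e^{-(2+\delta)r^2}m(\theta).$$

Restricting (9) to the ball of radius $\rho/2$ around $\theta$ now gives $m(\theta)\rho^{2-2a}\le C'$. Hence $m(\theta)\le C'B^{1-a}$. For $\rho>2\rho_0/3$, the value of $B$ is bounded, and (7) suffices. ∎

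### B.2 Proof of Theorem 3

Since $a>\alpha$, we can fix $b$ with $1<x_a<b<1+\delta$.

**Safety.** Let $t_0$ be arbitrary, and put $\tau=N'\wedge t$ for some $t\ge t_0$. Either $\tau=t_0$, or $\|G_\tau\|\le\sqrt{bV_\tau}+\|g_\tau\|$. Minkowski's inequality gives

$$(\mathbb E\|G_\tau\|^2)^{1/2}\le t_0+\sqrt{b\,\mathbb E\tau}+(\kappa\,\mathbb E\tau)^{1/4}.$$

Because $b<1+\delta$, it follows that $\mathbb E\|G_\tau\|^2\le(1+\delta)\mathbb E\tau+C_0$ for some $C_0=C_0(b,\delta,\kappa,t_0)>0$. The left side is at least $(\mathbb E\tau)^2/B$, so $\mathbb E\tau$ is bounded uniformly in $t$. Letting $t\to\infty$ shows that $\mathbb EN'<\infty$ and that $N'$ obeys the same inequality.

The choice $N=1$ satisfies (2) with slack $\delta$. The mixture with $q=\delta/(\delta+C_0)$ is therefore safe.

**Batch-size.** Let $\eta=-\phi_a(b)>0$ and $\psi=\phi_a+\eta$. Then $\psi$ is concave and decreasing, and $\psi(b)=0$. By (4),

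$$\tfrac{2x}r\psi''+(1-x)\psi'+a\psi=a\eta.$$

Define $U(v,G)=v^a\psi(\|G\|^2/v)$. Take a state with $x:=\|G\|^2/v\le b$, and put $s=G/\sqrt v$ and $z=g/\sqrt v$. By Cauchy–Schwarz, $\|s+z\|^2\le(b+1)(1+\|z\|^2)$, so the next argument of $\psi$ lies in $[0,b+1]$. We have

$$\frac{U(v+\|g\|^2,G+g)}{v^a}=\psi+2\psi'\langle s,z\rangle+\big((1-x)\psi'+a\psi\big)\|z\|^2+2\psi''\langle s,z\rangle^2+O(\|z\|^3),$$

with $\psi$ and its derivatives evaluated at $x$. For $\|z\|\le1$ this is Taylor's theorem. For $\|z\|>1$ it holds because every term is $O(\|z\|^2)$. The implied constant does not depend on the dimension.

Now take expectations, using $\psi''\le0$, $\mathbb E\langle s,g\rangle^2\le x/r$ and $\mathbb E\|g\|^3\le\kappa^{3/4}$:

$$\mathbb EU(v+\|g\|^2,G+g)-U(v,G)\ge v^{a-1}\left(a\eta-C\sqrt{v/B}-C/\sqrt v\right).$$

This is nonnegative for $v_0\le v\le c_0B$, with suitable constants $v_0\ge1$ and $c_0>0$.

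Fix $\sigma\in(1,\sqrt b)$ and let $p_0=(1-1/\sigma)/3$. By Chebyshev's inequality, we can choose $t_0\ge\sigma v_0$ so that $P(V_{t_0}<t_0/\sigma)\le p_0$. For large $B$, Markov's inequality gives

$$P(\|G_{t_0}\|^2>\sigma t_0)\le(1+t_0/B)/\sigma\le1/\sigma+p_0.$$

The event $\mathcal E$ that neither occurs has probability at least $p_0$. On $\mathcal E$, we have $V_{t_0}\ge v_0$ and $U(V_{t_0},G_{t_0})\ge\psi(\sigma^2)>0$.

Let $\tau\le N'$ be the first $t\ge t_0$ with $\|G_t\|^2>bV_t$ or $V_t>c_0B$. On $\mathcal E$, the process $U(V_t,G_t)$, started at $t_0$ and stopped at $\tau$, is a submartingale. It is dominated by the integrable variable $CV_\tau^a$. Its final value is nonpositive unless $V_\tau>c_0B$. Optional stopping gives

$$p_0\,\psi(\sigma^2)\le\psi(0)\,\mathbb E[V_\tau^a;\,V_\tau>c_0B]\le\psi(0)(c_0B)^{a-1}\,\mathbb E\tau.$$

Hence $\mathbb EN\ge q\,\mathbb E\tau\ge cB^{1-a}$ for large $B$. For bounded $B$, use $N\ge1$. ∎

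## C The Reserve Rule

### C.1 Proof of Theorem 4

Let $A'=(1+2/\delta)A$. Within a round, every $t\le N$ has $\|G_{t-1}\|^2\le Ah$. Young's inequality gives $\|G_t\|^2\le A'h+(1+\delta/2)\|g_t\|^2$, and so

$$(1+\delta)V_t-\|G_t\|^2\ge-A'h\ge-R/2. \tag{10}$$

The reserve therefore stays positive, even if a batch is cut short. Its final value is the right side of (3) minus the left side. ∎

### C.2 Proof of Theorem 5

We show that the logarithm of the reserve grows in expectation whenever a batch is too short. Since the reserve grows at most linearly in $T$, this limits the number of such batches.

Choose $\xi'\in(0,1/4)$ with $(1+\xi')/(1-3\xi')\le1+\xi$. Consider one round, with $h$ measured in units of $M^2(w)$. Let

$$Z=(1+\delta)V_N-\|G_N\|^2,\qquad L=\min\{t:V_t>h\}\ge N.$$

Lorden's inequality [17] states that a sum of i.i.d. nonnegative variables $X$ overshoots any level by at most $\mathbb EX^2/\mathbb EX$ in expectation. Thus $\mathbb EL=\mathbb EV_L\le h+\kappa$. Wald's second identity gives $\mathbb E(V_L-L)^2\le\kappa\,\mathbb EL$, and also $\mathbb E(V_L-h)^2\le\mathbb E\|g_L\|^4\le\kappa\,\mathbb EL$. Therefore

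$$\mathbb EL\le h+\kappa,\qquad\|L-h\|_{L^2}\le2\sqrt{\kappa(h+\kappa)}. \tag{11}$$

**Lemma 2.** There is $A=A(\delta,\xi')$ such that for every $h_0>0$ there is $B_0=B_0(h_0,\delta,\xi',\kappa)$ with

$$\mathbb EZ/h\ge(1-\xi')\delta-(1+\xi')\,\mathbb EN/B\qquad\text{whenever }h\ge h_0\text{ and }B\ge B_0.$$

*Proof.* Let $A=\zeta^{-2}$ with $\zeta\le1/12$. Define $x=\mathbb EN/B$ and $y=\mathbb E[\|G_N\|^2-V_N]/h$. Expanding the square and conditioning on the past gives

$$\tfrac h2\,y=\mathbb E\sum_{t<N}\langle G_t,\mu\rangle. \tag{12}$$

We claim that

$$y\le(1+8\zeta)x+14\zeta. \tag{13}$$

We may assume $y\ge0$ and $B<\infty$. Put $\ell=\lceil h\rceil$. By (11), there is $h_1$ such that $h>h_1$ implies $\ell\le2h$, $\mathbb EL\le2h$ and $\|L-\ell\|_{L^2}\le\zeta h/A$.

Since $\|G_t\|\le\sqrt{Ah}$ for $t<N$, identity (12) gives $y\le2\sqrt{A/(hB)}\,\mathbb EN$. If $h\ge4AB$, this is at most $x$. If $h_0\le h\le h_1$, it is at most $\zeta$ once $B_0$ is large.

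It remains to treat $h_1<h<4AB$. With $W_t=G_t-t\mu$, split (12) as

$$\mathbb E\sum_{t<N\wedge\ell}\frac tB\;+\;\mathbb E\sum_{t<N\wedge\ell}\langle W_t,\mu\rangle\;+\;\mathbb E\sum_{\ell\le t<N}\langle G_t,\mu\rangle.$$

The first term is at most $hx/2$. The third is at most $\sqrt{Ah/B}\;\mathbb E(L-\ell)_+\le2\zeta h$. Because $\sum_{t<\ell}\mathbb EW_{t\wedge N}=0$, the second equals

$$-\mathbb E[(\ell-N)_+\langle W_N,\mu\rangle]\le\|(\ell-N)_+\|_{L^2}\sqrt x.$$

Now $(\ell-N)_+\le|\ell-L|+\ell\,\mathbf 1\{N<L\}$, and

$$P(N<L)\le\frac{\mathbb E\|G_N\|^2}{Ah}\le\zeta^2(2+y).$$

So the second term is at most $3\zeta h\sqrt{x(2+y)}\le\frac32\zeta h(x+2+y)$. Altogether $y\le x+3\zeta(x+2+y)+4\zeta$, which implies (13).

When the batch closes, $h\le V_N+\|G_N\|^2/A$. Taking expectations gives $\mathbb EV_N\ge h(A-y)/(A+1)$. Hence

$$\frac{\mathbb EZ}h=\frac{\delta\,\mathbb EV_N}h-y\ge\frac{\delta A}{A+1}-\left(1+\frac\delta{A+1}\right)y.$$

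Insert (13) and take $\zeta$ small in terms of $\delta$ and $\xi'$. ∎

Fix this $A$. Put $C_1=2A'+\delta$ and $h_0=\delta/(16\kappa C_1)$, and take $B_0$ from Lemma 2. One round multiplies the reserve by $1+pZ/h$.

**Lemma 3.** There are $p$ and $J$, depending only on $\delta,\xi',\kappa$, such that for all $h>0$, with $Y=\min\{N/B,J\}$,

$$\frac1p\,\mathbb E\log\left(1+\frac{pZ}h\right)\ge(1-3\xi')\delta-(1+\xi')\,\mathbb EY-C_1\mathbf 1\{B<B_0\}.$$

*Proof.* We require $pA'\le1/2$, $p\le2h_0/\delta$ and $J\ge2C_1$. By (10), we always have $\frac1p\log(1+pZ/h)\ge-2A'$. This settles the cases $B<B_0$ and $\mathbb EY\ge C_1$.

Suppose $h<h_0$. By the Paley–Zygmund inequality, $\|g_1\|^2>1/2$ with probability at least $1/(4\kappa)$. On that event $N=1$ and $Z\ge\delta/2$, so $\frac1p\log(1+pZ/h)\ge\delta/(4h_0)$. The left side of the lemma is then at least $\delta/(16\kappa h_0)-2A'=\delta$.

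Finally, suppose $h\ge h_0$, $B\ge B_0$ and $\mathbb EY<C_1$. We first show that, for $J$ large enough,

$$\mathbb EN/B\le\mathbb EY+\xi'\delta/2. \tag{14}$$

This is trivial for $B=\infty$. Otherwise let $j=\lceil2C_1B\rceil\le3C_1B$. Markov's inequality for $Y$ gives $P(N\le j)\ge1/2$. On that event $h<V_N+\|G_N\|^2$, so by (1),

$$h/2\le\mathbb E\left[V_{N\wedge j}+\|G_{N\wedge j}\|^2\right]\le3j+2j^2/B.$$

Thus $h\le54C_1^2B$, and (11) gives $\mathbb EN^2\le C_2B^2$ with $C_2$ independent of $J$. Then $\mathbb E(N/B-J)_+\le C_2/J$, which proves (14).

Next, we have $-A'h\le Z\le(1+\delta)(h+\|g_N\|^2)$ and $\mathbb E\|g_N\|^4\le\kappa(h+\kappa)$. Since $h\ge h_0$, it follows that $\mathbb E(Z/h)^2\le C_3$, with $C_3$ independent of $p$. The inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ shows that the left side of the lemma is at least $\mathbb EZ/h-pC_3$. Take $p\le\xi'\delta/C_3$, and apply Lemma 2 and (14). ∎

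To finish, imagine that the last batch runs to completion, and let $R_K$ be the resulting reserve. The event $\{k\le K\}$ is determined before round $k$, and $K\le T$. We may therefore sum Lemma 3 over the rounds:

$$(1-3\xi')\delta\,\mathbb EK\le\frac1p\,\mathbb E\log\frac{R_K}{R_0}+(1+\xi')\,\mathbb E\sum_{k\le K}Y_k+C_1\,\mathbb E\sum_{k\le K}\mathbf 1\{B_k<B_0\}.$$

Here $Y_k$ and $B_k$ are the values of $Y$ and $B$ in round $k$. The two sums satisfy

$$\sum_{k\le K}Y_k\le J+\sum_{t\le T}\frac1{B_{\mathcal S}(w_t)},\qquad\sum_{k\le K}\mathbf 1\{B_k<B_0\}\le\sum_{t\le T}\frac{B_0^2}{B_{\mathcal S}(w_t)^2}.$$

For the logarithm, return to the original units and condition on the first $T$ gradients. By Lorden's inequality, the remaining squared gradient norms in the last batch have expected sum at most $pR_{K-1}+\kappa M^2$. Also $R_{K-1}\le R_0+(1+\delta)\sum_{t\le T}\|g_t\|^2$. Hence $\mathbb ER_K\le C(R_0+M^2T)$, and Jensen's inequality completes the proof. ∎

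## D Convergence and Lower Bounds

### D.1 Proof of Corollary 1

The model $w_t$ is determined by $g_1,\dots,g_{t-1}$, so $g_t$ has conditional mean $\nabla F(w_t)$. By (3),

$$\mathbb E\sum_k\|G^{(k)}\|^2\le Q:=\big((1+\delta)T+1\big)M^2.$$

For (a), expand the squared distance to $w^*$ in each round and sum:

$$2\gamma\sum_t\langle g_t,w_t-w^*\rangle\le D_0+\gamma^2\sum_k\|G^{(k)}\|^2.$$

Taking expectations and using convexity bounds the average suboptimality by $D_0/(2\gamma T)+\gamma Q/(2T)\le\epsilon'$.

For (b), sum the smoothness inequality over the rounds:

$$\gamma\sum_t\langle g_t,\nabla F(w_t)\rangle\le F(w_1)-F^*+\frac{\beta\gamma^2}2\sum_k\|G^{(k)}\|^2.$$

Take expectations and divide by $\gamma T$. ∎

### D.2 Proof of Theorem 6

(a) Let $f_i(w)=\langle\nu e_0+e_i,w\rangle$ on $\mathbb R^{n+1}$, where $(1+\nu^2)/\nu^2=B_*$. All gradients have the same norm, and $B=(1+\nu^2)/(\nu^2+1/n)\to B_*$.

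Any two gradients have inner product at least $\nu^2$. For batch-sizes $n_1,\dots,n_K$, inequality (3) therefore implies

$$\nu^2\sum_kn_k(n_k-1)\le\delta(1+\nu^2)T+R_0.$$

Since $\sum_kn_k^2\ge T^2/K$, we get $T/K\le1+\delta B_*+R_0/(\nu^2T)$.

(b) Let the gradients be $\pm1$ with equal probability, and let $t\ge R_0$. Suppose gradients $t,\dots,2t$ all lie in one batch. Applying (3) at times $t$ and $2t$ gives

$$|g_{t+1}+\dots+g_{2t}|\le2\sqrt{3(1+\delta)t}.$$

By the central limit theorem, this fails with probability at least some $c(\delta)>0$ for all large $t$. So with that probability a batch closes at a time in $[t,2t)$. Sum over the powers of two $t\le T/2$. ∎

### D.3 Proof of Corollary 2

On a linear problem, the batches of a memoryless rule are i.i.d. Suppose $\mu\ne0$.

If $\mathbb EN=\infty$, then $K/T\to0$ almost surely. Since $\|\sum_{t\le T}g_t\|^2\le K\sum_k\|G^{(k)}\|^2$, the law of large numbers gives $\frac1T\sum_k\|G^{(k)}\|^2\to\infty$. By Fatou's lemma, this contradicts (3) in expectation.

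So $\mathbb EN<\infty$, and the law of large numbers gives

$$\liminf_{T\to\infty}\frac1T\sum_k\|G^{(k)}\|^2\ge\frac{\mathbb E\|G_N\|^2}{\mathbb EN}\quad\text{almost surely}.$$

Fatou's lemma now yields (2), so Theorem 2 applies. If the last batch is run to completion, the $K$ batches contain at least $T$ gradients. Wald's identity gives $T\le\mathbb EK\cdot\mathbb EN\le C\,\mathbb EK\cdot B^{1-a}$. The bound for the reserve rule is Theorem 5. ∎
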